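# The Price of Regression Oracles in Multi-Stage Apple Tasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual apple tasting reduces to regression with regret of order $\sqrt T$, which gives an efficient way to run a cascade of two language models. We show that this reduction cannot be extended to three models. Suppose that the optimal continuation value belongs to a finite class $\mathcal F$. Regret $\tilde O(\sqrt{T\log|\mathcal F|})$ is then statistically attainable at every depth. However, with only two Accept/Reject decisions per round, every algorithm that accesses $\mathcal F$ through $|\mathcal F|^{c}$ regression calls has worst-case regret $\Omega(T^{2/3}\log^{1/3}|\mathcal F|)$. This holds for i.i.d. queries, and even if the oracle exactly minimizes arbitrary convex losses chosen by the learner. We match the bound up to an absolute constant with LogTD-AT, a reduction to online weighted regression. Its guarantee needs only realizability, allows adversarial queries, and does not depend on the depth of the cascade.

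## 1 Introduction

In apple tasting [Helmbold et al., 2000], a learner sees the label of an instance only if it accepts that instance. Anonymous [2026] studied the contextual version with a general class of label models. Their algorithm LogCB-AT uses the class only through an online log-loss oracle and has regret $O(\sqrt{T\,\mathrm{Reg}})$, where $\mathrm{Reg}$ is the regret of the oracle. They observe that a direct analysis gives only $T^{2/3}$, and they recover $\sqrt T$ because both actions depend on one shared label. Both of their motivating applications, however, often involve more than one decision.

**LLM cascading** A query is answered by a small model and may be passed to a medium model. After seeing the new answer, the system may pass the query to a large model. The value of the first escalation includes the option of the second.

**Digital healthcare** A device may recommend a screening visit, whose result may lead to a specialist referral. Nothing is learned about the stages that a patient does not reach.

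One would like to fit the value of continuing by regression and keep the $\sqrt T$ rate. We determine the best regret that any such method can achieve.

First, we prove that **regression-based algorithms need regret $\Omega(T^{2/3}\log^{1/3}|\mathcal F|)$ as soon as there are two decisions** (Theorem 1). The result is unconditional. It covers every choice of labels, weights, convex losses and exploration rule. The hard instance is a Markov decision process with two actions, two steps and a realizable optimal action-value function. Thus the optimal reduction from contextual bandits to regression has no analogue in reinforcement learning under realizability alone, even at horizon two.

Second, we prove that **further stages cost nothing more** (Theorem 2). LogTD-AT has regret at most $8T^{2/3}\mathrm{Reg}^{1/3}$ at every depth. It uses temporal-difference updates derived from the log-loss, for which the estimation errors telescope along the cascade.

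## 2 Problem Setting and Preliminaries

A *cascade of depth $H$* is a Markov process with an unknown transition law that reaches a terminal state within $H$ transitions. On reaching a state $s$, the learner observes it, its payoff $g(s)\in[0,1]$, and whether it is terminal. The payoff might be the score of the current answer net of the costs paid so far.

Round $t\in[T]$ starts at a state $s_{t,1}$, the *query*, which may be chosen adaptively. At each nonterminal state the learner either plays *Reject*, which ends the round with the current payoff, or *Accept*, which draws the next state. A terminal state ends the round with its payoff.

Let $V^\star$ be the optimal value and let $f^\star(s)=\mathbb E[V^\star(s')\mid s]$ be the value of accepting. Then $V^\star=\max(g,f^\star)$ at nonterminal states and $V^\star=g$ at terminal ones.

**Assumption 1 (Realizability).** *The function $f^\star$ belongs to a class $\mathcal F$ of $[0,1]$-valued functions on the nonterminal states.*

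If round $t$ ends at stage $\tau_t$, the regret is

$$R(T)=\mathbb E\sum_{t=1}^T\big[V^\star(s_{t,1})-g(s_{t,\tau_t})\big].$$

Telescoping $V^\star$ shows that every stopping rule $\tau$ satisfies

$$V^\star(s_1)-\mathbb E\,g(s_\tau)=\mathbb E\Big[\sum_{h<\tau}(V^\star-f^\star)(s_h)+(V^\star-g)(s_\tau)\Big].\tag{1}$$

We call the nonnegative terms on the right *gaps*.

Contextual apple tasting is the case $H=1$. The query has payoff $\alpha=\ell_{10}/(\ell_{10}+\ell_{01}-\ell_{11})$, the flip point of the loss matrix of Anonymous [2026], and the terminal payoff is the label. Their expected regret is $(\ell_{10}+\ell_{01}-\ell_{11})R(T)$.

**Online oracles** An online oracle $\mathrm{Alg}$ maps a list of examples to a $[0,1]$-valued predictor. Write $\hat f_i=\mathrm{Alg}(e_1,\dots,e_{i-1})$. We consider two kinds.

- A *log-loss oracle* takes examples $(s,y)$ with $y\in[0,1]$ and uses the cross-entropy loss. This is the oracle of LogCB-AT.
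- A *weighted square-loss oracle* takes examples $(s,w,y)$ with $y\in\mathbb R$ and uses the loss $w(f(s)-y)^2$. The $i$-th example must satisfy $w\in[0,1]$ and $w(\hat f_i(s)-y)^2\le1$.

**Assumption 2 (Online oracle guarantee).** *On every such list,*

$$\sum_i\ell(\hat f_i;e_i)-\inf_{f\in\mathcal F}\sum_i\ell(f;e_i)\le \mathrm{Reg}.$$

The two losses are $1$-exp-concave and $\frac18$-exp-concave. For finite classes, exponential weights therefore gives $\mathrm{Reg}=\log|\mathcal F|$ and $\mathrm{Reg}=8\log|\mathcal F|$, respectively [Cesa-Bianchi and Lugosi, 2006, Section 3.3].

**Offline oracle** A *convex objective* is a finite sum of terms $\ell(f(s_1),\dots,f(s_m))$. Each term has its own convex function $\ell:(0,1)^m\to\mathbb R$, and its states lie on one possible trajectory. The offline oracle takes a convex objective and returns an exact minimizer over $\mathcal F$, which the learner can then evaluate everywhere. This covers log, square, hinge, Huber, quantile and linear losses with any labels and nonnegative weights.

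A learner is *regression-based* if it accesses $\mathcal F$ only through these three oracles. It may keep, copy and extend any number of lists. Each offline minimization and each appended example counts as one call. Its other computation is unlimited.

## 3 Related work

Foster and Rakhlin [2020] reduced contextual bandits to online regression at the optimal rate, and Simchi-Levi and Xu [2022] did so with offline regression for i.i.d. contexts. The approach was extended to feedback graphs by Zhang et al. [2023], to apple tasting with log-loss by Anonymous [2026], and to finite contextual partial monitoring by Balagopalan et al. [2026]. In all of these problems, regression attains the statistically optimal order in $T$.

Multi-stage cascades have been studied as contextual Pandora's box problems. Atsidakou et al. [2024] give a reduction to regression, while Liu et al. [2025] and Belloni et al. [2026] use parametric models of rewards or reservation indices. Here the stages may be arbitrarily dependent and the class is arbitrary.

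Regression for optimal stopping goes back to Tsitsiklis and Van Roy [1999] and Longstaff and Schwartz [2001], who observe whole trajectories. Classical error bounds for backward regression over general classes grow exponentially with the depth [Zanger, 2013]. Our upper bound uses the observation of Tsitsiklis and Van Roy that taking a maximum with a known payoff contracts errors. Log-loss value fitting was analyzed by Ayoub et al. [2024], and Thakoor et al. [2022] used a relative-entropy potential for tabular cross-entropy temporal-difference learning. Alternating between two oracle copies is the device of Weinberger and Ordentlich [2002] for delayed feedback.

Hazan and Koren [2016] proved lower bounds for online learning with optimization oracles. The closest earlier separation is that of Golowich et al. [2024], who show that reinforcement learning in block MDPs is harder than regression when the horizon grows. To our knowledge, no separation of regret rates at a constant horizon was known. Hiding a signal behind rare outliers with matching moments is an idea from robust regression [Diakonikolas et al., 2019]. We combine it with an $\varepsilon$-net [Haussler and Welzl, 1987] and an inequality of Feige [2006] to defeat all convex losses at once.

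## 4 Lower bound for regression-based algorithms

**Theorem 1 (Lower bound at depth two).** *There are absolute constants $c,C>0$ with the following property. Let $T\ge2$ and $T^C\le N\le e^{cT}$, and take any randomized regression-based learner that makes at most $N^c$ calls. Then there are a cascade of depth two with i.i.d. queries, a class $\mathcal F\ni f^\star$ with $|\mathcal F|\le N$, an exact offline oracle, and online oracles with $\mathrm{Reg}\le20\log N$, for which*

$$R(T)\ge c\,T^{2/3}(\log N)^{1/3}.$$

The proof is in Appendix A. We describe the construction here.

Queries $x$ are uniform on a set of size $D=10T^2$ and have payoff $9/12$. Accepting $x$ *succeeds* with probability $q$ and leads to a terminal state with payoff $11/12$. Otherwise it leads to a state $x'$ with payoff $7/12$. Accepting $x'$ gives a terminal Bernoulli payoff with mean $f^\star(x')$.

Fix a small $\gamma>0$. Each query has a hidden type, drawn once and independently from the law $\mu$ proportional to the weights below.

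| Type | Weight | $q$ | $12f^\star(x')$ | $12f^\star(x)$ |
|---|---|---|---|---|
| $+$ | $1$ | $\frac12+\gamma$ | $6$ | $9+4\gamma$ |
| $-$ | $1$ | $\frac12-\gamma$ | $6$ | $9-4\gamma$ |
| $1$ | $64\gamma^2$ | $\frac14$ | $11$ | $11$ |
| $2$ | $64\gamma^2$ | $\frac14$ | $1$ | $8$ |
| $3$ | $128\gamma^2$ | $\frac38$ | $6$ | $8.5$ |

The last column equals $11q+(1-q)\max\{7,12f^\star(x')\}$, as the definition of $f^\star$ requires.

A learner that cannot tell $+$ from $-$ loses order $\gamma$ per round. The outcome of the first Accept is informative about this sign. However, a query of type 1 tends to fail and is nevertheless valuable, because the third model rescues it. The weights make the outcome of the first Accept exactly uncorrelated with both values of $f^\star$.

We show that convex objectives then cannot use these outcomes to pick $f^\star$ out of a suitable set of decoys. Usable evidence comes only from second Accepts. Each costs a constant and carries $O(\gamma^2)$ information. The regret is therefore at least of order $\min\{\gamma T,\gamma^{-2}\log N\}$.

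**Remark.** Convexity is essential. These instances are also three-armed contextual bandits, with arms "Reject", "Accept once" and "Accept until the end". With an oracle for the nonconvex cost-sensitive classification loss, the algorithm of Agarwal et al. [2014] has regret $\tilde O(\sqrt{T\log N})$ on them, using polynomially many calls.

## 5 Regression-based algorithm: LogTD-AT

LogTD-AT rejects as soon as the predicted advantage of accepting is at most $\varepsilon$. On an $\varepsilon$-fraction of the rounds it runs the whole cascade and keeps the resulting updates.

Let $p(u)=\frac38+\frac u4$. Given a prediction $\hat f_h$ at stage $h$, a value estimate $\hat V_{h+1}$ at the next stage, and the intended stopping stage $\tau$, define

$$a_h=p(\hat f_h),\quad b_{h+1}=p(\hat V_{h+1}),\quad \lambda_h=1+\mathbf 1\{\tau\le h\},\quad G_h=\frac{\lambda_h}{12}\cdot\frac{a_h-b_{h+1}}{a_h(1-a_h)}.\tag{2}$$

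The last fraction is the derivative of the log-loss of the prediction $a_h$ against the soft label $b_{h+1}$.

**Algorithm 1: LogTD-AT**

*Input:* $\varepsilon>0$ and a weighted square-loss oracle $\mathrm{Alg}$. Start with empty lists $\mathcal D_0,\mathcal D_1$.

In each round, observe $s_1$, mark the round as *exploring* with probability $\varepsilon$, and set $\tau=\infty$. For $h=1,2,\dots$:

1. If $s_h$ is terminal, set $\hat V_h=g(s_h)$. Otherwise set $\hat f_h=\mathrm{Alg}(\mathcal D_{h\bmod2})(s_h)$ and $\hat V_h=\max\{g(s_h),\hat f_h\}$.
2. If $h>1$ and $G_{h-1}\ne0$, append $(s_{h-1},\,G_{h-1}^2,\,\hat f_{h-1}-1/G_{h-1})$ to $\mathcal D_{(h-1)\bmod2}$.
3. If $\tau=\infty$ and $\hat V_h\le g(s_h)+\varepsilon$, set $\tau=h$.
4. End the round if $s_h$ is terminal, or if $\tau=h$ and the round is not exploring. Otherwise Accept.

If the round was not exploring, delete the examples appended during it.

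**Theorem 2 (LogTD-AT regret bound).** *Suppose Assumptions 1 and 2 hold. For every depth and every adaptive sequence of queries, LogTD-AT with $\varepsilon=\min\{1,2(\mathrm{Reg}/T)^{1/3}\}$ makes at most $HT$ calls and satisfies*

$$R(T)\le8\,T^{2/3}\,\mathrm{Reg}^{1/3}.$$

*If the rest of each trajectory is revealed after the learner stops, then always stopping at $\tau$ and keeping all updates gives $R(T)\le9\sqrt{T\,\mathrm{Reg}}$ with $\varepsilon=\sqrt{8\,\mathrm{Reg}/T}$.*

The proof is in Appendix B. A cascade of depth two is also a cascade of every larger depth, so after enlarging $C$ the two theorems give the following.

**Corollary 1.** *Let $H\ge2$ and $(HT)^C\le N\le e^{cT}$. Over classes of size at most $N$ and online oracles with $\mathrm{Reg}\le20\log N$, the optimal worst-case regret of a regression-based learner making at most $N^c$ calls is $\Theta(T^{2/3}\log^{1/3}N)$. The implied constants are absolute.*

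For comparison, we record the rate of a learner that can enumerate $\mathcal F$. It follows from known feedback-graph methods [Kocák et al., 2014, Alon et al., 2015], and Appendix C gives the short argument.

**Proposition 1.** *Under Assumption 1, a learner that is given $\mathcal F$ explicitly can achieve, at every depth,*

$$R(T)\le\sqrt{2T\log|\mathcal F|\log(1+T)}+\log(1+T).$$

**Comparison of the settings** The $T^{2/3}$ rate needs three things together: a second decision, one-sided feedback, and access through regression.

| Depth | Feedback | Access to $\mathcal F$ | Regret |
|---|---|---|---|
| $1$ | one-sided | regression | $O(\sqrt{T\log N})$ [Anonymous, 2026] |
| any | full | regression | $O(\sqrt{T\log N})$ (Theorem 2) |
| any | one-sided | enumeration | $\tilde O(\sqrt{T\log N})$ (Proposition 1) |
| $\ge2$ | one-sided | regression | $\Theta(T^{2/3}\log^{1/3}N)$ (Corollary 1) |

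## 6 Conclusion

Under realizability alone, regression attains the $\sqrt T$ rate for a single Accept/Reject decision but not for two. At every larger depth, uniform exploration with log-loss temporal-difference updates is optimal among regression-based methods.

Theorem 1 concerns general-purpose reductions. It does not rule out faster rates for particular classes or with nonconvex objectives. Theorem 2 uses a weighted online oracle with labels outside $[0,1]$. We do not know whether a depth-free bound is possible with only an offline oracle or only a log-loss oracle.

# Appendix

## A Lower Bound Analysis

Throughout, $C_0,C_1,C_2$ and the constants in $O(\cdot)$ are absolute. Fix $k$ with $\log T\le k\le10^{-9}T$, and set

$$\gamma=(k/T)^{1/3}\le10^{-3},\qquad n=\lfloor k/\gamma^2\rfloor=\lfloor\gamma T\rfloor.$$

These conditions force $T\ge10^8$. In particular, $\gamma^2\ge1/T\ge e^{-k}$.

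Let $\Omega=\{+,-,1,2,3\}$, and call $1,2,3$ the *rare* types. Their total mass under $\mu$ is at most $128\gamma^2$. Write $z(i)=(f^\star(x),f^\star(x'))$ for the pair of values of type $i$.

Add an artificial type $0$ with $z(0)=(9/12,6/12)$, and put

$$\bar\Omega=\Omega\cup\{0\},\qquad\bar\mu=\tfrac14\mu+\tfrac34\delta_0.$$

Every atom of $\bar\mu$ is at least $7\gamma^2$. A vector $\omega\in\bar\Omega^D$ defines a function $f_\omega$ by $(f_\omega(x),f_\omega(x'))=z(\omega_x)$. Each trajectory involves one query, so on these functions every convex objective has the form

$$S(\omega)=\sum_x\ell_x(z(\omega_x))\quad\text{with each }\ell_x\text{ convex}.\tag{3}$$

### A.1 A single query

Consider the posterior $\pi$ of the type of a query that has appeared at most once. Call it *deep* if the outcome of a second Accept has been observed, and *shallow* otherwise.

**Lemma 1.** *Every such posterior satisfies $\pi\le33\mu$ and $\pi(\pm)=\frac12+O(\gamma)$. A shallow posterior also satisfies $\mu/3\le\pi\le3\mu$ and $\mathbb E_\pi z=z(0)$.*

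*Proof.* The first outcome has likelihood in $[\frac14,\frac34]$ and the second has likelihood in $[\frac1{12},\frac{11}{12}]$. This gives the bounds on $\pi/\mu$. The likelihood ratio between $+$ and $-$ is $1+O(\gamma)$, and the rare types have posterior mass $O(\gamma^2)$. Hence $\pi(\pm)=\frac12+O(\gamma)$.

A shallow posterior is proportional to $\mu$, $\mu q$ or $\mu(1-q)$. It therefore suffices to check that $\mathbb E_\mu[z-z(0)]=0$ and $\mathbb E_\mu[q(z-z(0))]=0$. In the coordinate $f^\star(x')$, only types 1 and 2 contribute, and they cancel in both sums. In the coordinate $f^\star(x)$, the two sums are proportional to

$$4\gamma-4\gamma+64\gamma^2(2-1)-128\gamma^2\cdot\tfrac12=0$$

and

$$8\gamma^2+64\gamma^2\cdot\tfrac14(2-1)-128\gamma^2\cdot\tfrac38\cdot\tfrac12=0.\qquad\square$$

The next lemma converts any perturbation of a posterior into a perturbation of $\bar\mu$ that is at least as good for every convex loss.

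**Lemma 2.** *Let $\pi$ be as above and let $\rho$ be any law on $\Omega$. There is a law $\nu$ on $\bar\Omega$ such that $\mathbb E_\nu\ell(z)\le\mathbb E_\rho\ell(z)$ for every convex $\ell$, and*

$$\mathrm{KL}(\nu\|\bar\mu)\le C_0\big(\mathrm{KL}(\rho\|\pi)+\gamma^2\mathbf 1\{\pi\text{ is deep}\}\big).$$

*Proof.* Write $\kappa=\mathrm{KL}(\rho\|\pi)$.

**Case 1: $\pi$ is shallow and $\kappa\le\gamma^2/10$.** Set $\nu=\bar\mu+\rho-\pi$. Since $\sum_i(\sqrt{\rho(i)}-\sqrt{\pi(i)})^2\le\kappa$, we have $|\sqrt\rho-\sqrt\pi|\le\sqrt{\bar\mu}/8$ pointwise. Together with $\pi\le12\bar\mu$, this gives

$$|\rho-\pi|\le8\sqrt{\bar\mu}\,|\sqrt\rho-\sqrt\pi|\le\bar\mu.$$

So $\nu$ is a probability law, and

$$\mathrm{KL}(\nu\|\bar\mu)\le\sum_i\frac{(\rho(i)-\pi(i))^2}{\bar\mu(i)}\le64\kappa.$$

By Lemma 1, $\pi-\mu/4$ is a nonnegative measure with mass $3/4$ and barycenter $z(0)$. Jensen's inequality yields

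$$\mathbb E_\nu\ell(z)-\mathbb E_\rho\ell(z)=\tfrac34\ell(z(0))-\int\ell(z)\,d(\pi-\mu/4)\le0.$$

**Case 2: $\pi$ is deep or $\kappa>\gamma^2/10$.** It suffices to obtain $\mathrm{KL}(\nu\|\bar\mu)=O(\kappa+\gamma^2)$. Let $\theta=\frac34\min\{\rho(+),\rho(-)\}$ and

$$\nu=\rho-\theta(\delta_++\delta_-)+2\theta\delta_0.$$

The convex inequality holds because $z(0)$ is the midpoint of $z(+)$ and $z(-)$.

Write $\mathrm{KL}(\nu\|\bar\mu)=\sum_i d(\nu(i),\bar\mu(i))$, where $d(u,v)=u\log(u/v)-u+v\ge0$. Pinsker's inequality and Lemma 1 give $\rho(\pm)=\frac12+O(\sqrt\kappa+\gamma)$. For $i\in\{+,-,0\}$ we therefore have $|\nu(i)-\bar\mu(i)|=O(\sqrt\kappa+\gamma)$ and $\bar\mu(i)\ge1/9$. Since $d(u,v)\le(u-v)^2/v$, these three types contribute $O(\kappa+\gamma^2)$.

For a rare type, $\nu(i)=\rho(i)$ and $\log(\pi(i)/\bar\mu(i))\le\log132<5$. The inequality $\log t\ge2-e/t$ gives $u\le d(u,v)+2v$. Hence

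$$d(\rho(i),\bar\mu(i))\le d(\rho(i),\pi(i))+5\rho(i)+\bar\mu(i)\le6\,d(\rho(i),\pi(i))+O(\gamma^2).$$

The rare types thus contribute at most $6\kappa+O(\gamma^2)$. $\square$

### A.2 One set of decoys for all convex objectives

Call $\pi=\bigotimes_x\pi_x$ *admissible* if every factor is a posterior as in Section A.1 and at most $n$ factors are deep.

We use the following case of Feige [2006, Theorem 1]. If $X_1,\dots,X_m$ are independent and nonnegative with $\mathbb EX_i\le\Delta$ for all $i$, then

$$\mathbb P\Big(\sum_iX_i\le\sum_i\mathbb EX_i+\Delta\Big)\ge\frac1{13}.\tag{4}$$

**Lemma 3.** *Let $\pi$ be admissible, let $S$ have the form (3), and let $t\in\mathbb R$. If $\pi(S\le t)\ge e^{-k}$, then $\bar\mu^{\otimes D}(S\le t)\ge e^{-C_1k}$.*

*Proof.* Let $\rho=\pi(\cdot\mid S\le t)$, with marginals $\rho_x$. Because $\pi$ is a product law,

$$\sum_x\mathrm{KL}(\rho_x\|\pi_x)\le\mathrm{KL}(\rho\|\pi)\le k.$$

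Apply Lemma 2 to each pair $(\pi_x,\rho_x)$ and put $\nu=\bigotimes_x\nu_x$. Then

$$\mathbb E_\nu S\le\mathbb E_\rho S\le t,\qquad\mathrm{KL}(\nu\|\bar\mu^{\otimes D})\le C_0(k+n\gamma^2)\le2C_0k.$$

Let $X_x=\ell_x(z(\omega_x))-\min_{i\in\bar\Omega}\ell_x(z(i))\ge0$, and let $x_0$ maximize $\mathbb E_\nu X_x$. By (4), the event

$$E=\Big\{\sum_{x\ne x_0}X_x\le\sum_x\mathbb E_\nu X_x\Big\}$$

has $\nu(E)\ge1/13$. Data processing gives

$$\nu(E)\log\frac1{\bar\mu^{\otimes D}(E)}\le2C_0k+\log2.$$

On $E\cap\{X_{x_0}=0\}$ we have $S\le\mathbb E_\nu S\le t$. Under $\bar\mu^{\otimes D}$, the event $\{X_{x_0}=0\}$ is independent of $E$ and has probability at least $\gamma^2\ge e^{-k}$. Therefore

$$\bar\mu^{\otimes D}(S\le t)\ge\exp\big(-k-13(2C_0k+\log2)\big).\qquad\square$$

**Lemma 4.** *There is a nonempty set $W\subseteq\bar\Omega^D$ with $|W|+1\le e^{C_2k}$ such that, for every admissible $\pi$ and every $S$ of the form (3),*

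$$\pi\big(S<\min_W S\big)<e^{-k}.$$

*Proof.* In the one-hot encoding of $\bar\Omega^D$, the sets $\{S\le t\}$ are halfspaces of $\mathbb R^{6D}$. By Sauer's lemma there are at most $M=(6^D+1)^{6D+1}$ of them.

Draw $\lfloor e^{C_1k}\log M\rfloor+1$ independent points from $\bar\mu^{\otimes D}$. By a union bound, with positive probability they meet every such set of measure at least $e^{-C_1k}$. Fix such a sample $W$. Its size is as claimed, since $\log M=O(T^4)=O(e^{4k})$.

The space is finite, so $\{S<\min_WS\}$ equals $\{S\le t\}$ for some $t$. This set misses $W$, so its measure under $\bar\mu^{\otimes D}$ is below $e^{-C_1k}$. Lemma 3 completes the proof. $\square$

### A.3 Proof of Theorem 1

Set $k=(\log N)/C_2$. For large enough $C$ and small enough $c$, we have $\log T\le k\le10^{-9}T$ and $N^c\le e^{k/2}\le e^k/20$.

Draw the true types $\omega^\star\sim\mu^{\otimes D}$, so that $f^\star=f_{\omega^\star}$. Let

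$$\mathcal F_0=\{f_\omega:\omega\in W\},\qquad\mathcal F=\mathcal F_0\cup\{f^\star\}.$$

Say that an objective *exposes* $f^\star$ if its value at $f^\star$ is strictly below its minimum over $\mathcal F_0$.

**The oracles** The offline oracle returns $f^\star$ if it is exposed. Otherwise it returns the first minimizer in a fixed ordering of $\mathcal F_0$.

Each online oracle runs exponential weights on $\mathcal F_0$ until the cumulative loss first exposes $f^\star$, and then restarts exponential weights on $\mathcal F$. One example before exposure, the best member of $\mathcal F_0$ is also best in $\mathcal F$. Each example gives every member of $\mathcal F$ a loss in $[0,4]$. The regret is therefore at most $8\log N+4+8\log N\le20\log N$.

**A reference run** Consider the run with the same randomness in which all oracles use $\mathcal F_0$ alone. It agrees with the true run until a call exposes $f^\star$. In the reference run the oracle answers carry no information about $\omega^\star$. The posterior of $\omega^\star$ is thus the product of the single-query posteriors.

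Stop the reference run when a query repeats, when the learner plays its $n$-th second Accept, or when round $T$ ends. Before this time the posterior is admissible. Consider four events in the stopped run.

1. *Some call exposes $f^\star$.* The objective of a call is determined by the history and the learner's randomness. By Lemma 4 and a union bound, this event has probability at most $N^ce^{-k}\le0.05$.
2. *A query repeats.* This has probability at most $\binom T2/D\le0.05$.
3. *At least $n/2$ second Accepts are played on rare types.* By Lemma 1, each second Accept falls on a rare type with conditional probability at most $384\gamma^2$. By Markov's inequality, this event has probability at most $0.01$.
4. *In at least $0.9T$ rounds, the first decision is neither Reject on type $+$ nor Accept on type $-$.* The type of a fresh query is independent of the first decision, so one of these two errors occurs with conditional probability $\mu(+)\ge0.49$. By Markov's inequality, this event has probability at most $0.51/0.9\le0.57$.

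With probability at least $0.3$, none of the four events occurs. The true run then agrees with the reference run until it stops, and there are two possibilities.

- The learner plays $n$ second Accepts. At least $n/2$ of them are on types $\pm$, and each has gap $1/12$.
- All $T$ rounds are completed. At least $T/10$ first decisions are errors, and each has gap $\gamma/3$.

All gaps are nonnegative, so (1) gives

$$\mathbb E_{\omega^\star}R(T)\ge0.3\min\Big\{\frac n{24},\frac{\gamma T}{30}\Big\}\ge\frac{\gamma T}{160}=\frac{T^{2/3}k^{1/3}}{160}.$$

Some fixed $\omega^\star$ attains this bound. Decreasing $c$ if necessary proves the theorem. $\square$

## B LogTD-AT Regret Analysis

Fix a round, and condition on the past and on its query. Define all quantities below as if the round were exploring, with trajectory $s_1,\dots,s_{m+1}$ and $s_{m+1}$ terminal. A round that is not exploring makes the same computations up to stage $\tau$ and stops there.

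Let $\mathrm{kl}$ denote the Bernoulli relative entropy. In addition to (2), put

$$a_h^\star=p(f^\star(s_h)),\qquad b_h^\star=p(V^\star(s_h)),\qquad K_h=\mathrm{kl}(a_h^\star,a_h),\qquad K_h'=\mathrm{kl}(b_h^\star,b_h),$$

$$U_h=\frac{(a_h-b_{h+1})(a_h-a_h^\star)}{a_h(1-a_h)},\qquad Z=\sum_{h=1}^m\lambda_h\log(1+U_h).$$

The range of $p$ is $[\frac38,\frac58]$, so $|U_h|\le4/15$. Write $Z_t$ for the value of $Z$ in round $t$.

**Lemma 5.** *The sum of $Z_t$ over the exploring rounds is at most $3\,\mathrm{Reg}$.*

*Proof.* The two lists alternate, so the list that produced $\hat f_h$ is unchanged until the example for $s_h$ is appended. That example has weight $G_h^2\le1$, and the oracle's loss on it is exactly $1$. Assumption 2 therefore applies.

The loss of $f^\star$ on the example is

$$\big(1-G_h(\hat f_h-f^\star(s_h))\big)^2=(1-\lambda_hU_h/3)^2.$$

Since $\lambda_h\le2$ and $\log(1+u)\le u-u^2/3$ for $|u|\le\frac12$, the oracle's excess loss is

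$$\tfrac23\lambda_h\big(U_h-\tfrac16\lambda_hU_h^2\big)\ge\tfrac23\lambda_h\log(1+U_h).$$

If $G_h=0$, then $U_h=0$ and nothing is appended. Summing over both lists bounds the total excess loss by $2\,\mathrm{Reg}$. $\square$

**Lemma 6.** *We have $K_h'\le K_h$ for $h\le m$, and*

$$\mathbb EZ\ge\mathbb E\Big[\sum_{h<\tau}(K_h-K_h')+K_\tau'\Big].$$

*Proof.* We use the representation

$$\mathrm{kl}(u,v)=\int_u^v\frac{r-u}{r(1-r)}\,dr.\tag{5}$$

Replacing both arguments by their maximum with $p(g(s_h))$ either makes them equal or shrinks the interval between them. Hence $K_h'\le K_h$.

Next, abbreviate $a=a_h$, $a^\star=a_h^\star$, $b=b_{h+1}$ and $b^\star=b_{h+1}^\star$. Then

$$1+U_h=b\,\frac{a^\star}a+(1-b)\frac{1-a^\star}{1-a}.$$

Concavity of the logarithm, applied with weights $b^\star$ and $1-b^\star$, gives

$$\log(1+U_h)\ge b^\star\log\frac{a^\star}a+(1-b^\star)\log\frac{1-a^\star}{1-a}-K_{h+1}'.$$

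The quantities $a$, $a^\star$ and $\lambda_h$ are determined before $s_{h+1}$ is drawn. The conditional mean of $b^\star$ is $a^\star$, by the definition of $f^\star$. Therefore

$$\mathbb EZ\ge\mathbb E\sum_{h=1}^m\lambda_h(K_h-K_{h+1}').$$

Since $K'_{m+1}=0$, for every $j\le m+1$,

$$\sum_{h=j}^m(K_h-K_{h+1}')=K_j'+\sum_{h=j}^m(K_h-K_h').$$

The weighted sum is the total of these expressions for $j=1$ and $j=\tau$. Dropping nonnegative terms proves the lemma. $\square$

**Lemma 7.** $V^\star(s_1)-\mathbb E\,g(s_\tau)\le\frac4\varepsilon\,\mathbb EZ+\frac32\varepsilon.$

*Proof.* We bound the gaps in (1). Let $h<\tau$, so that $\hat f_h>g(s_h)+\varepsilon$. The gap is zero unless $f^\star(s_h)<g(s_h)$. In that case $b_h=a_h$ and $b_h^\star=p(g(s_h))$, and (5) gives

$$K_h-K_h'\ge\int_{b_h^\star}^{a_h}\frac{b_h^\star-a_h^\star}{r(1-r)}\,dr\ge4(b_h^\star-a_h^\star)(a_h-b_h^\star)\ge\frac\varepsilon4(V^\star-f^\star)(s_h).$$

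At stage $\tau$, let $u=V^\star(s_\tau)-\hat V_\tau$. Pinsker's inequality gives $K_\tau'\ge u^2/8$. Since $\hat V_\tau\le g(s_\tau)+\varepsilon$,

$$(V^\star-g)(s_\tau)\le u+\varepsilon\le\frac{u^2}{2\varepsilon}+\frac32\varepsilon\le\frac4\varepsilon K_\tau'+\frac32\varepsilon.$$

Add these bounds and apply Lemma 6. $\square$

**Proof of Theorem 2.** If $\varepsilon=1$, the first bound exceeds $T$ and is trivial. Otherwise, the exploration coin of round $t$ is independent of $Z_t$, so Lemma 5 gives $\varepsilon\sum_t\mathbb EZ_t\le3\,\mathrm{Reg}$. The exploring rounds cost at most $\varepsilon T$ in expectation. By Lemma 7,

$$R(T)\le\varepsilon T+\frac{12\,\mathrm{Reg}}{\varepsilon^2}+\frac32\varepsilon T=8\,T^{2/3}\,\mathrm{Reg}^{1/3}.$$

With full feedback, every round is counted in Lemma 5 and no exploration cost is paid. Hence $R(T)\le12\,\mathrm{Reg}/\varepsilon+\frac32\varepsilon T\le9\sqrt{T\,\mathrm{Reg}}$. $\square$

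## C Proof of Proposition 1

For a trajectory and $f\in\mathcal F$, let $\tau_f$ be the first stage that is terminal or has $f(s_h)\le g(s_h)$. Let $c(f)=1-g(s_{\tau_f})$. The rule $\tau_{f^\star}$ is optimal.

The learner keeps exponential weights $w$ on $\mathcal F$ with learning rate $\eta$, draws $\tilde f\sim w$, and follows $\tau_{\tilde f}$. With $P(h)=w\{f:\tau_f\ge h\}$, it updates using

$$\hat c(f)=\frac{c(f)\,\mathbf 1\{\tau_f\le\tau_{\tilde f}\}}{P(\tau_f)+1/T},$$

which can be computed from the observed states. We have

$$Q:=\sum_f\frac{w(f)}{P(\tau_f)+1/T}=\sum_h\frac{P(h)-P(h+1)}{P(h)+1/T}\le\int_0^1\frac{du}{u+1/T}=\log(1+T).$$

Given the whole trajectory, the indicator in $\hat c(f)$ has mean $P(\tau_f)$. Hence

$$\mathbb E\hat c(f)\le c(f),\qquad\sum_fw(f)\big(c(f)-\mathbb E\hat c(f)\big)\le\frac QT,\qquad\sum_fw(f)\,\mathbb E\hat c(f)^2\le Q.$$

For nonnegative losses, exponential weights satisfies

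$$\sum_t\big(\langle w_t,\hat c_t\rangle-\hat c_t(f^\star)\big)\le\frac{\log|\mathcal F|}\eta+\frac\eta2\sum_t\langle w_t,\hat c_t^{\,2}\rangle.$$

Taking expectations gives $R(T)\le\eta^{-1}\log|\mathcal F|+(1+\eta T/2)\log(1+T)$. Optimizing $\eta$ proves the claim. $\square$
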